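# Which algebras can learn: a dichotomy for Algebraic Machine Learning over all finite algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic Machine Learning writes a task as axioms and predicts with subdirect components of a model of those axioms. It has been developed for semilattices, leaving open what other algebras could offer. We settle this for every variety generated by a finite algebra with finitely many operations. There are exactly two cases. In the first, irredundant subdirect decompositions have polynomially many components, the freest model generalizes from polynomially many examples, and every hidden rule can be learned in polynomial time. In the second, every Boolean function can be encoded with linearly many constants, and both decompositions and sample complexity are at least exponential in the worst case. If local pseudorandom generators exist, then in the second case even hidden models of bounded size cannot be learned efficiently. One invariant separates the cases: the largest conjunction that a single equation can express. The main step shows that, outside the second case, every model is a membership test in a permutation group of polynomial degree. No assumption is made on the identities of the algebra.

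## 1 Introduction

Some rules can be learned just by drawing consequences from examples. A learner that accepts exactly the homogeneous linear equations implied by those it has seen makes at most $n$ mistakes in $n$ variables. For semilattice equations, the same learner can make exponentially many. Whether deduction generalizes depends on the algebra in which it takes place.

Martin-Maroto, Abderrahaman-Elena, Méndez and de Polavieja [1] base a learning method on this setting. They encode the data in a semilattice, consider the freest model of the data, and keep some of its subdirectly irreducible components. Both notions make sense for any algebra. The first limitation listed in [1] is the restriction to semilattices, and the authors suggest that another choice might improve the encodings, the size of the decompositions, or the algorithms.

We determine which of these improvements a finite algebra can provide. Our contributions are:

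1. We prove that capacity, decomposition size and sample complexity are either all polynomial or all at least exponential. The polynomial case is characterized by a finite *conjunction degree*.
2. We give one polynomial-time learning algorithm for the whole polynomial case. Thus, whenever polynomially many examples suffice for all hidden rules, polynomial time also suffices.
3. Under a standard cryptographic assumption, we show that no other variety is efficiently learnable, even when the hidden model has a bounded number of components.
4. We show that the dichotomy fails if the components must come from a fixed finite list. A seven-element algebra then has intermediate capacity.

## 2 Related work

**Algebraic Machine Learning.** The theory in [1] and the later experiments in [2] concern semilattices. The rule-recovery theorem of [1] uses all the consequences of the hidden rule. We ask how many examples are needed, and we let the algebra vary.

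**Learning by closure.** Helmbold, Sloan and Warmuth [3] learn integer lattices, and relations in abelian groups, by taking the closure of the positive examples. The closest general precedent is the theory of few subpowers. It gives a polynomial-versus-exponential gap for the *subalgebras of powers* of a finite algebra [4], with a learning algorithm on the polynomial side [5]. We prove the corresponding result for the *quotients of free algebras*. In [4, 5] an edge term drives the algorithm. No such term is available here, since our polynomial side includes sets with no operations.

**Growth of free algebras.** Kearnes [6] characterized the finite algebras in congruence modular varieties whose free algebras are not doubly exponential in size. In that setting our capacity gap is close to his theorem. Berman and Idziak [7] characterized the finitely generated varieties with few isomorphism types, assuming that tame congruence type 1 is omitted. Kearnes and Kiss [8] treated free algebras of polynomial size. Our theorem has none of these restrictions, and Section 4.2 shows that in general the size of the free algebra does not determine learnability.

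**Non-redundancy.** Our capacity is an analogue of the non-redundancy of a constraint language, which Brakensiek and Guruswami [9] connected to matching vector families. A finite constraint language has bounded arity, so a polynomial bound is automatic there. Our equations have unbounded arity.

**Borrowed tools.** Conjunctions generalize the higher-dimensional snags of Kearnes and Szendrei [10], and Theorem 7(i) is essentially their argument on twin monoids. Critical pairs adapt the traces of tame congruence theory [11]. Interpolation from assignments of small support is familiar from equation solving [12], as is the Ramsey factorization of long products from semigroup theory [13]. The hardness reduction follows Daniely and Vardi [14]. The main new steps are Theorems 8, 10 and 11.

## 3 Framework

### 3.1 Learning tasks in an arbitrary variety

A *variety* $\mathcal V$ is a class of algebras defined by identities [15]. All varieties in this paper are nontrivial and have finitely many basic operations. A variety is *locally finite* if its finitely generated members are finite. The variety $\mathcal V(A)$ generated by a finite algebra $A$ is an example. Implied constants and polynomials may depend on the variety.

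Fix a set $C$ of $n$ constants. An *example* is an equation $s=t$ between terms over $C$, which may be given as circuits. The task axiom $T_L\le T_R$ of [1] is the equation $T_R\odot T_L=T_R$.

A *model* is an algebra in $\mathcal V$ generated by elements named by $C$. We identify it with the corresponding congruence of the free algebra $F(C)$. An equation is *positive* in a model if it holds there, and *negative* otherwise. The *freest model* of a set of equations corresponds to the congruence they generate.

A hidden model labels the examples. In PAC learning they are drawn from an arbitrary unknown distribution, and in online learning they arrive in an arbitrary order.

A set of equations is *shattered* if each of its labelings is realized by some model. The *capacity* $\operatorname{cap}(n)$ is the size of the largest shattered set, that is, the VC dimension. It also equals the largest number of components in an irredundant subdirect decomposition of a model (Appendix A, Theorem 5).

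### 3.2 The conjunction degree

Consider an equation $E(\mathbf y_1,\dots,\mathbf y_m)$ whose variables are split into $m$ blocks. For each block choose two tuples $\mathbf a_j^0,\mathbf a_j^1$ in an algebra $S$. These data form an *$m$-conjunction* in $S$ if

$$E(\mathbf a_1^{\varepsilon_1},\dots,\mathbf a_m^{\varepsilon_m})\ \text{ fails for exactly one }\varepsilon\in\{0,1\}^m. \tag{1}$$

The *width* is the size of the largest block. Variables with a fixed value can be placed in the first block.

The *degree* of $S$ is the supremum of the $m$ for which $S$ has an $m$-conjunction. The degree of $\mathcal V$ is the supremum over its members. We call $\mathcal V$ *universal* if its members have $m$-conjunctions for every $m$, with width bounded independently of $m$.

A universal variety represents every Boolean function of $m$ bits with $O(m)$ constants, each bit choosing between two tuples of constants (Appendix A, Theorem 6(i)). This is the general form of the black-and-white pixel encoding of [1].

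**Example 1.** In the semilattice $(\{0,1\},\max)$, fix $x=1$. The equation $y_1\odot\dots\odot y_m=x$ fails only when every $y_j$ is $0$. Semilattices are therefore universal.

### 3.3 The dichotomy

**Theorem 1.** *For a locally finite variety $\mathcal V$, the following are equivalent.*

*i) $\mathcal V$ has finite degree.*

*ii) $\operatorname{cap}(n)$ is bounded by a polynomial.*

*iii) Chains of congruences of $F(C)$ have polynomially bounded length.*

*iv) The logarithm of the number of models is bounded by a polynomial.*

*v) The freest model of the positive training examples is a PAC learner with polynomial sample complexity.*

*vi) A deterministic online learner makes at most $\operatorname{poly}(n)$ mistakes on any sequence labeled by a model. Its time per example is polynomial in $n$ and the size of the example.*

*vii) There is a polynomial-time map $\Phi$ from equations to permutations of $\operatorname{poly}(n)$ points such that every model $S$ has a permutation group $H_S$ with*

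$$s=t\text{ holds in }S\iff\Phi(s,t)\in H_S. \tag{2}$$

*If $\mathcal V$ is generated by a finite algebra and these conditions fail, then $\mathcal V$ is universal and $\operatorname{cap}(n)\ge2^{\Omega(n)}$.*

The learner in (vi) keeps the group generated by the images of the positive examples on which it has erred. It predicts "positive" exactly when $\Phi(s,t)$ belongs to that group. It never produces a false positive.

The difficult implication is that a non-universal variety $\mathcal V(A)$ satisfies (vii). Its proof has three steps.

1. Every term is rewritten as a tree of bounded size, with elements of certain groups inserted along its edges (Theorem 8).
2. If two equations of the same shape both fail in a minimal way, then their left sides lie in one group orbit. Otherwise a direct power of the model would yield conjunctions of every size and bounded width (Theorem 10).
3. We apply step 2 to a single algebra that records many equations at once. This turns each of them into the statement that a group element fixes a point (Theorem 11).

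### 3.4 Few components do not restore efficiency

The method of [1] keeps only some components of the freest model. One might therefore hope to learn efficiently in a variety of large capacity whenever the hidden model is small. The following assumption, used by Daniely and Vardi [14], rules this out.

**Assumption (local pseudorandom generators).** For every $r>1$ there are $m$ and $\Pi:\{0,1\}^m\to\{0,1\}$ with the following property. Draw $N^r$ independent uniform $m$-tuples of distinct indices in $[N]$. Label them either by $\Pi(\sigma_{i_1},\dots,\sigma_{i_m})$ for one uniform $\sigma\in\{0,1\}^N$, or by independent fair bits. No probabilistic polynomial-time algorithm distinguishes the two cases with advantage greater than $1/3$.

**Theorem 2.** *Suppose the assumption holds, and let $\mathcal V$ be locally finite of infinite degree. For every integer $d\ge1$ there are a finite algebra $B\in\mathcal V$ and an equation $E$ with the following property. No polynomial-time algorithm using at most $n^d$ examples PAC learns, with error and failure probability at most $1/20$, the models that are subalgebras of $B$. This holds even when every example is obtained by substituting constants into $E$.*

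The learner may output any hypothesis that can be evaluated in polynomial time. There are at most $|B|^n$ such models, so $O(n)$ examples suffice when time is unlimited. Theorem 2 excludes every running time of the form $f(\text{model size},\text{example size})\cdot\operatorname{poly}(n)$.

### 3.5 What the efficient side contains

**Theorem 3.** *Let $\mathcal V$ be locally finite of finite degree. Then one of the following holds.*

*i) $|F(C)|$ is bounded by a polynomial.*

*ii) For some prime $p$ and every $N$, there are equations $E_a$, $a\in\mathbb Z_p^N$, and models $S_\sigma$, $\sigma\in\{0,1\}^N$, over $O(N)$ constants, such that $E_a$ holds in $S_\sigma$ exactly when $\sum_i a_i\sigma_i=0$.*

In case (i) there are only polynomially many inequivalent examples, and memorizing them is enough. In case (ii) the task contains the analogue of parity learning modulo $p$, for which no polynomial-time noise-tolerant algorithm is known.

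## 4 Examples

### 4.1 Groups, rings and modules

These varieties are congruence modular, and the exponent can then be found exactly: a locally finite congruence modular variety of degree $k$ has

$$\operatorname{cap}(n)=\Theta(n^k).$$

The lower bound is Theorem 6(i). For the upper bound, fix $o\in C$ and consider the $O(n^k)$ endomorphisms of $F(C)$ that keep $o$ and at most $k$ other constants, and send the rest to $o$. Their images have bounded size, and their kernels meet trivially by Theorem 6(ii). In a modular lattice, the length of the interval above a meet is at most the sum of the lengths above its members. So chains of congruences have length $O(n^k)$.

For a locally finite variety of groups, the degree is the nilpotency class, and it is infinite if the variety is not nilpotent. Indeed, a nontrivial commutator $[y_1,\dots,y_m]$ gives an $m$-conjunction. Conversely, class $k$ implies $\log|F(C)|=O(n^k)$, which bounds the capacity and hence the degree.

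### 4.2 A fixed list of components

Theorem 1 allows every subdirectly irreducible algebra of the variety as a component. This is essential.

Let $A_7=\mathbb Z_6\cup\{0'\}$. Its binary operation reads $0'$ as $0$ and adds in $\mathbb Z_6$. Its unary operation $h$ sends $0$ and $0'$ to $0'$ and fixes the other elements.

**Theorem 4.** *The VC dimension $v(n)$ of the models that embed in powers of $A_7$ satisfies*

$$\exp\big(\Omega(\log^2n/\log\log n)\big)\le v(n)\le\exp\big(O(n/\log n)\big).$$

By Theorem 1, the full variety $\mathcal V(A_7)$ has at least exponential capacity. Its free algebra has at most $n+2\cdot6^n$ elements. The variety of $\mathbb Z_6$ has free algebras of almost the same size, and its capacity is linear.

## 5 Discussion

For varieties generated by a finite algebra, the three improvements suggested in [1] are governed by one invariant. Small decompositions and efficient learning of all models always occur together. They occur exactly when the variety cannot encode all Boolean functions with linearly many constants.

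Semilattices lie on the expressive side. Replacing them with another finite algebra cannot keep this expressiveness and also make the freest model generalize from polynomially many examples. Under the assumption of Section 3.4, no efficient rule for selecting components has a distribution-free guarantee for all small hidden models either. An explanation of the experiments in [1, 2] must therefore use properties of the data.

Theorem 1 also has a purely algebraic reading. In the variety generated by any finite algebra with finitely many operations, the number of congruences of the free algebra on $n$ generators is either at most $2^{\operatorname{poly}(n)}$ or at least $2^{2^{\Omega(n)}}$.

## 6 Limitations

Theorem 2 is conditional. All other results are unconditional. They concern worst-case distributions and noise-free labels.

The exponents in the general construction can be very large. We do not know whether degree $k$ implies capacity $\Theta(n^k)$ without congruence modularity, or whether finiteness of the degree of $\mathcal V(A)$ is decidable.

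The efficient learner accepts only equations that hold in the freest model, but its hypothesis need not be a congruence. We do not prove that the freest model itself can be computed in polynomial time.

Varieties that are not locally finite, or that have infinitely many basic operations, are not classified.

## Appendices

- **Appendix A** relates capacity to decompositions and conjunctions.
- **Appendix B** gives the normal form for terms and introduces critical pairs.
- **Appendix C** represents models by permutation groups.
- **Appendix D** proves Theorems 1–4.

## A Capacity and conjunctions

**Theorem 5.** *In a locally finite variety, $\operatorname{cap}(n)$ is the largest number of components in an irredundant subdirect decomposition of a model.*

*Proof.* Congruences are closed under intersection. So $E_1,\dots,E_d$ are shattered exactly when, for each $i$, some congruence $\theta_i$ omits $E_i$ and contains the other equations. Enlarge $\theta_i$ to a maximal congruence omitting $E_i$. The quotients $F(C)/\theta_i$ are then subdirectly irreducible, and they decompose $F(C)/\bigcap_i\theta_i$ irredundantly. Conversely, if no $\theta_i$ can be dropped from an intersection, choose $E_i$ in every $\theta_j$ except $\theta_i$. □

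**Theorem 6.**

*i) Let $E$ give an $m$-conjunction of width $w$ in a member of $\mathcal V$, and let $n\ge wmq$. Choose disjoint tuples of constants $\mathbf c_{j,1},\dots,\mathbf c_{j,q}$ for each block $j$. Then the $q^m$ equations $E(\mathbf c_{1,i_1},\dots,\mathbf c_{m,i_m})$ are shattered.*

*ii) Let $S$ have degree at most $k$. If $E(\mathbf a_1^{\varepsilon_1},\dots,\mathbf a_m^{\varepsilon_m})$ holds in $S$ whenever $\varepsilon$ has at most $k$ ones, then it holds for all $\varepsilon$.*

*iii) If a finite algebra $A$ has infinite degree, then $\mathcal V(A)$ is universal.*

*iv) A locally finite variety of finite degree is generated by a finite algebra.*

*Proof.* (i) Given $(i_1,\dots,i_m)$, assign to $\mathbf c_{j,i_j}$ the value that block $j$ has in the failing case of (1). Assign the other value to the other tuples of that block. The chosen equation is then the only negative one in the family. Intersections of these congruences realize every labeling.

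(ii) Otherwise take a failing $\varepsilon$ of minimal support, and fix the blocks outside that support. The result is a conjunction with more than $k$ blocks.

(iii) Fixing one block at its failing value turns an $m$-conjunction into an $(m-1)$-conjunction, so $A$ has $m$-conjunctions for all $m$. Within a block, identify variables that receive the same pair of values. The width becomes at most $|A|^2$.

(iv) Let the degree be $k$, and let $A$ be the free algebra on $k+1$ generators. Take an identity of $A$ in variables $X$, and a new variable $o$. The identity holds in $F(X\cup\{o\})$ after all but at most $k$ of its variables are replaced by $o$. By (ii) it holds without any replacement. Hence $\mathcal V=\mathcal V(A)$. □

## B Normal forms

Throughout Appendices B and C, $A$ is finite and **$\mathcal V=\mathcal V(A)$ is not universal**. By Theorem 6(iii), $A$ has some finite degree $k$. We do not assume that $\mathcal V$ has finite degree.

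We single out one constant $o$ and write $C=X\cup\{o\}$. Everything below applies to every finite $X$. We put $\omega=|A|!$ and $\nu=|A|^{|A|}+1$.

### B.1 Definitions

**Definition 1.** A **context** over $X$ is a term in $X\cup\{o,z\}$, modulo the identities of $\mathcal V$, where $z$ is a new variable. Contexts form a finite monoid $\mathcal C(X)$, in which $cd$ is obtained by substituting $d$ for $z$ in $c$. They act as unary maps on any model, and on $A$ once $X\cup\{o\}$ is assigned values. Every $c^\omega$ is idempotent. We write $M=\mathcal C(\emptyset)$, and $c(Y)$ for $c$ with $X$ replaced by a copy $Y$.

**Definition 2.** For $I\subseteq X$, the **restriction** $c|_I$ replaces the elements of $X\setminus I$ by $o$. The **shadow** of $c$ is $c|_\emptyset\in M$. Any substitution that sends elements of $X$ to other constants or to $o$ is a monoid homomorphism that fixes $M$ and preserves shadows. The **table** of $c$ is the family $(c|_I)_{|I|\le k}$. By Theorem 6(ii), applied in $A$, the table determines $c$.

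**Definition 3.** Let $e\in M$ be idempotent. We write $G_e(X)$ for the group of **units** of the monoid $e\,\mathcal C(X)\,e$, whose identity is $e$. We write $T_e(X)$ for the set of elements of this monoid with shadow $e$.

**Definition 4.** A **scheme** is a term tree over $X\cup\{o\}$ that may also have unary nodes called **slots**. Each slot is labeled by an idempotent of $M$. A **filling** places an element of $T_e(X)$ in each slot labeled $e$, and so turns the scheme into a term.

**Definition 5.** A pair $(u,v)$ in a model is **$e$-critical** if $u\ne v$, both elements are fixed by $e$, and $c(u)=c(v)$ for every non-unit $c$ of $e\,\mathcal C(X)\,e$.

### B.2 Theorems

**Theorem 7.** *Let $e\in M$ be idempotent.*

*i) $T_e(X)$ is a group. An element of $e\,\mathcal C(X)\,e$ is a unit exactly when its shadow is a unit of $eMe$.*

*ii) If $P$ is a product of $\nu$ contexts with shadow $e$, then $P=P\,(ePe)^{-1}P$.*

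*Proof.* We first show the following.

$(*)$ If one context acts on $A$ as idempotent maps $f$ and $g$ under two assignments, and $fg=gf=g$, then $f=g$.

Otherwise choose $a$ with $f(a)\ne g(a)$. Compose $k+1$ copies of the context on disjoint blocks of variables, and let each copy act as $f$ or as $g$. The composite sends $a$ to $g(a)$ except when every copy acts as $f$. This is a $(k+1)$-conjunction in $A$, a contradiction.

(i) Let $c$ have shadow $e$, and fix an assignment. The context $(ece)^\omega$ acts as an idempotent $g$ with $eg=ge=g$. It acts as $e$ when all of $X$ is given the value of $o$. By $(*)$, $g=e$. The assignment was arbitrary, so $(ece)^\omega=e$, and $T_e(X)$ is a group.

If $c\in e\,\mathcal C(X)\,e$ has a unit as its shadow, then $c^\omega$ is an idempotent of $T_e(X)$. Hence $c^\omega=e$ and $c$ is a unit. The converse holds because taking shadows is a homomorphism.

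(ii) Fix an assignment, and call the size of the image of a map its rank. Two of the $\nu$ prefixes of the product act identically, say $P_i$ and $P_id$, where $d$ has shadow $e$. So the map $P$ factors through $f=d^\omega$, and $\operatorname{rank}P\le\operatorname{rank}f$.

Let $X'$ be a copy of $X$, and consider $(f(X)f(X')f(X))^\omega$. It acts as $f$ when $X'$ has the values of $X$, and as $(fef)^\omega$ when $X'$ has the value of $o$. By $(*)$ these maps agree, so $\operatorname{rank}f\le\operatorname{rank}e$. Using (i),

$$\operatorname{rank}(eP)\ge\operatorname{rank}(ePe)=\operatorname{rank}e\ge\operatorname{rank}P.$$

Thus $e$ is injective on the image of $P$. Finally,

$$e\,P(ePe)^{-1}P=(ePe)(ePe)^{-1}P=eP,$$

and injectivity lets us cancel the leading $e$. □

We use Ramsey's theorem in the following form. For each $r\ge2$ there is $R(r)$, independent of $X$, such that every product $c_1\cdots c_{R(r)}$ contains $r$ adjacent nonempty subproducts with the same idempotent shadow. To see this, color each pair $0\le i<j\le R(r)$ by the shadow of $c_{i+1}\cdots c_j$, and take a homogeneous set of size $r+1$. Any three of its points show that the color is idempotent.

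**Theorem 8.** *There are a set $\Sigma$ of $\operatorname{poly}(n)$ schemes of bounded size and, for each idempotent $e$, a list $\Lambda_e$ of $O(n^k)$ elements of $T_e(X)$, with the following property. Every term equals, in $F(C)$, a scheme of $\Sigma$ in which each slot labeled $e$ is filled with the product of a sublist of $\Lambda_e$. The scheme and the sublists can be computed in polynomial time.*

Here the empty product is $e$.

*Proof.* Suppose a filled scheme has a path with $R(2\nu+2)$ internal nodes. Each of these nodes defines a context: a slot gives its filling, and an operation gives that operation with the other children substituted. The product along the path therefore has a segment $PWQ$, where $P$, $W$ and $Q$ are products of $\nu$, $2$ and $\nu$ nonempty subproducts with a common idempotent shadow $e$. By Theorem 7(ii),

$$PWQ=P\gamma Q,\qquad\gamma=(ePe)^{-1}\,PWQ\,(eQe)^{-1}\in T_e(X). \tag{3}$$

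Replace the nodes of $W$, together with their side branches, by one slot filled with $\gamma$. The value is unchanged and the number of nodes decreases. Repeating this gives a scheme of bounded depth. There are finitely many operations, so the size is also bounded. Let $\Sigma$ consist of all schemes within this size bound.

To compute the result, process the circuit gate by gate. Join the schemes of the inputs under the operation of the gate, and then shorten. Store each filling by its table. Restriction to $I$ commutes with (3) and reduces it to a calculation in a free algebra on at most $k+2$ generators. So each gate takes polynomial time.

It remains to factor the fillings. Enumerate the subsets of $X$ of size at most $k$ as $I_1,\dots,I_r$. Let $\Lambda_e$ list the elements of $T_e(I_1),\dots,T_e(I_r)$ in this order. Each of these groups has bounded size. Given $\gamma\in T_e(X)$, put

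$$\delta_0=\gamma,\qquad\gamma_j=\delta_{j-1}|_{I_j},\qquad\delta_j=\gamma_j^{-1}\delta_{j-1}.$$

Then $\delta_j|_{I_j}=e$. If $i<j$ and $\delta_{j-1}|_{I_i}=e$, then $\gamma_j|_{I_i}=\delta_{j-1}|_{I_i\cap I_j}=e$, so also $\delta_j|_{I_i}=e$. Hence $\delta_r$ has the table of $e$, and $\gamma=\gamma_1\cdots\gamma_r$. This calculation can also be done on tables. □

**Theorem 9.** *If $a\ne b$ in a model, there are an idempotent $e\in M$ and a context $c=ec$ such that $(c(a),c(b))$ is $e$-critical.*

*Proof.* Consider the idempotents $e\in M$ for which some context $ec_0$ separates $a$ and $b$. The identity context is one of them. Choose $e$ with $|eMe|$ minimal, and fix $c_0$.

Suppose that $p_1\cdots p_r\,ec_0$ separates $a$ and $b$, where the $p_i$ are non-units of $e\,\mathcal C(X)\,e$. We claim that $r<R(\nu)$. Otherwise some segment $P$ is a product of $\nu$ contexts with a common idempotent shadow $e'$. In a finite monoid a product of non-units is a non-unit. So, by Theorem 7(i), $e'$ is a non-unit of $eMe$, and $e'Me'\subsetneq eMe$. By Theorem 7(ii), $P$ factors through $e'$. Hence some context $e'c'$ separates $a$ and $b$, contradicting the choice of $e$.

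Now take $r\ge0$ maximal and put $c=p_1\cdots p_r\,ec_0$. □

## C Models as permutation groups

### C.1 Critical pairs of one shape lie in one orbit

**Theorem 10.** *Let $S$ be a model over $X\cup\{o\}$. Suppose that two fillings of the same pair of schemes, of any size, evaluate in $S$ to $e$-critical pairs $(u_0,v_0)$ and $(u_1,v_1)$. Then $u_1=g(u_0)$ for some $g\in G_e(X)$.*

*Proof.* Write $\sim$ for the orbit equivalence of $G_e(X)$ on $e(S)$, and suppose $u_0\not\sim u_1$. For every $m$ we construct an $m$-conjunction of width at most $5|X|+1$. This contradicts the assumption that $\mathcal V$ is not universal.

*A cube of critical pairs.* Let $X_1,\dots,X_{m+1}$ be copies of $X$, and let $X^*=X\cup X_1\cup\dots\cup X_{m+1}$. In $S^{m+1}$, let each $x\in X\cup\{o\}$ name the constant tuple with value $x$. Let the copy of $x$ in $X_j$ name the tuple with $x$ in coordinate $j$ and $o$ elsewhere. These tuples generate a model $S^*$.

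A context over $X^*$ acts on coordinate $j$ as the context over $X$ obtained by identifying $X_j$ with $X$ and replacing the other copies by $o$. This preserves shadows. By Theorem 7(i), units act in each coordinate as units, and non-units as non-units.

Suppose a slot receives $\gamma_0$ and $\gamma_1$ in the two given fillings. Fill it instead with

$$\prod_{j=1}^{m+1}\gamma_0(Y_j)\,\gamma_1(Y'_j),$$

where the $Y_j$ and $Y'_j$ are new copies of $X$, shared by all slots. The two schemes become the sides of an equation $E$. Give the block $(Y_j,Y'_j)$ the value $(X_j,o)$ when $\varepsilon_j=0$, and $(o,X_j)$ when $\varepsilon_j=1$. The elements of $X\cup\{o\}$ keep their named values.

In coordinate $j$, one factor of the product acts as $\gamma_{\varepsilon_j}$, and all the others act as the label of the slot. The two sides of $E$ therefore evaluate to

$$\mathbf u_\varepsilon=(u_{\varepsilon_1},\dots,u_{\varepsilon_{m+1}}),\qquad\mathbf v_\varepsilon=(v_{\varepsilon_1},\dots,v_{\varepsilon_{m+1}}).$$

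Each of these pairs is $e$-critical in $S^*$. From now on fix $\varepsilon_{m+1}=0$. Put $\varepsilon^*=(1,\dots,1,0)$ and $\mathbf u^*=\mathbf u_{\varepsilon^*}$.

*Separating the orbits.* If $\varepsilon\ne\varepsilon^*$, then no unit sends $\mathbf u_\varepsilon$ or $\mathbf v_\varepsilon$ to $\mathbf u^*$. To see this, choose $j\le m$ with $\varepsilon_j=0$. If a unit sends $\mathbf u_\varepsilon$ to $\mathbf u^*$, coordinate $j$ gives $u_0\sim u_1$. If a unit sends $\mathbf v_\varepsilon$ to $\mathbf u^*$, coordinate $j$ gives $v_0\sim u_1$ and coordinate $m+1$ gives $v_0\sim u_0$. Both are impossible.

*The quotient.* Define a relation on $S^*$ by

$$a\mathrel\Theta b\iff\text{for all }c\in\mathcal C(X^*):\ \big(ec(a)=\mathbf u^*\Leftrightarrow ec(b)=\mathbf u^*\big).$$

It is an equivalence relation preserved by all contexts. Since $X^*\cup\{o\}$ generates $S^*$, it is a congruence. The identity context shows that it separates $\mathbf u_{\varepsilon^*}$ from $\mathbf v_{\varepsilon^*}$.

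Let $\varepsilon\ne\varepsilon^*$. On $\mathbf u_\varepsilon$ and $\mathbf v_\varepsilon$, the context $ec$ acts as $ece$. If $ece$ is a non-unit, the two images are equal. If it is a unit, neither image is $\mathbf u^*$. Hence $\mathbf u_\varepsilon\mathrel\Theta\mathbf v_\varepsilon$.

So $E$ fails in $S^*/\Theta$ only at $\varepsilon^*$. Placing the fixed variables $X$, $o$, $Y_{m+1}$ and $Y'_{m+1}$ in the first block gives the stated width. □

### C.2 The feature map

Fix a pair of schemes from $\Sigma$. Number the pairs consisting of a slot and an entry of its list as $1,\dots,m$, so that $m=O(n^k)$. Let $\lambda_j$ be the entry with number $j$. A vector $\varepsilon\in\{0,1\}^m$ selects a sublist for each slot, and so determines an equation $s_\varepsilon=t_\varepsilon$. Define

$$\varphi(\varepsilon)=\big(f(\varepsilon|_J)\big)_{J,f}, \tag{4}$$

where $J$ ranges over the subsets of $[m]$ of size at most $k$, and $f$ ranges over all functions $\{0,1\}^J\to\operatorname{Sym}(A)$. This is an element of a power of $\operatorname{Sym}(A)$ with polynomially many coordinates. The coordinates with $J=\emptyset$ show that it is never the identity.

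**Theorem 11.** *Suppose that $\varphi(\varepsilon^*)=\varphi(\varepsilon^1)\cdots\varphi(\varepsilon^r)$. If $s_\varepsilon=t_\varepsilon$ holds in a model $S$ for $\varepsilon=\varepsilon^1,\dots,\varepsilon^r$, then it holds for $\varepsilon=\varepsilon^*$.*

*Proof.* We have $r\ge1$, since $\varphi(\varepsilon^*)$ is not the identity. Suppose the equation fails at $\varepsilon^*$. By Theorem 9 there is a context $c=ec$ sending its two sides to an $e$-critical pair $(u,v)$. Put $u_\varepsilon=c(s_\varepsilon)$ and $v_\varepsilon=c(t_\varepsilon)$. These are fillings of one larger pair of schemes, obtained by substituting the original schemes for $z$ in a term for $c$. Copies of a slot receive the same filling.

*One model for all the equations.* Let $Y_1,\dots,Y_m$ be copies of $X$, with union $Y$. Let $\pi_\varepsilon$ be the substitution that fixes $X\cup\{o\}$, identifies $Y_j$ with $X$ if $\varepsilon_j=1$, and sends $Y_j$ to $o$ otherwise. Put $Z=\{\varepsilon^*,\varepsilon^1,\dots,\varepsilon^r\}$. Let $S'\le S^Z$ be the model over $X\cup Y\cup\{o\}$ in which $x$ names the tuple $(\pi_\varepsilon(x))_{\varepsilon\in Z}$.

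Consider two fillings of the larger schemes over $X\cup Y$.

- Fill each slot with the product of the $\lambda_j$ selected by $\varepsilon^*$. In $S'$ this gives the constant tuples with values $u$ and $v$.
- Fill each slot with the product of all its $\lambda_j(Y_j)$, in list order. In $S'$ this gives $(u_\varepsilon)_{\varepsilon\in Z}$ and $(v_\varepsilon)_{\varepsilon\in Z}$.

Both pairs are $e$-critical in $S'$. Indeed, every coordinate is either $(u,v)$ or a pair of equal elements of $e(S)$, coordinate $\varepsilon^*$ is $(u,v)$, and each $\pi_\varepsilon$ sends non-units to non-units.

Apply Theorem 10 to $S'$, and apply it again with the two sides exchanged. We obtain $g,h\in G_e(X\cup Y)$ such that

$$u_\varepsilon=\pi_\varepsilon(g)(u),\qquad v_\varepsilon=\pi_\varepsilon(h)(v)\qquad(\varepsilon\in Z).$$

Put $\rho=h^{-1}g$. Then $u_\varepsilon=v_\varepsilon$ exactly when $\pi_\varepsilon(\rho)(u)=v$, and this holds for $\varepsilon=\varepsilon^1$. The unit $\gamma=\pi_{\varepsilon^1}(\rho)^{-1}\rho$ therefore satisfies

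$$u_\varepsilon=v_\varepsilon\iff\pi_\varepsilon(\gamma)\text{ fixes }u\qquad(\varepsilon\in Z). \tag{5}$$

*Transferring the relation.* Let $\gamma[\varepsilon]$ be $\gamma$ with each block $Y_j$ for which $\varepsilon_j=0$ replaced by $o$. We claim that

$$\gamma[\varepsilon^*]=\gamma[\varepsilon^1]\cdots\gamma[\varepsilon^r]. \tag{6}$$

This is an identity to be checked in $A$. By Theorem 6(ii), it suffices to check assignments in which the blocks $Y_j$ outside some set $J$, with $|J|\le k$, have the value of $o$. Under such an assignment, $\gamma[\varepsilon]$ acts on $e(A)$ as a permutation that depends only on $\varepsilon|_J$. Extend it by the identity to a permutation $f(\varepsilon|_J)$ of $A$. Coordinate $(J,f)$ of the hypothesis shows that the two sides of (6) agree on $e(A)$. Since $\gamma[\varepsilon]=\gamma[\varepsilon]e$, they agree on $A$. This proves (6).

Identifying every $Y_j$ with $X$ in (6) gives

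$$\pi_{\varepsilon^*}(\gamma)=\pi_{\varepsilon^1}(\gamma)\cdots\pi_{\varepsilon^r}(\gamma).$$

By (5), each factor on the right fixes $u$. So the left side fixes $u$, and (5) gives $u=v$, a contradiction. □

**Theorem 12.** *If $A$ is finite and $\mathcal V(A)$ is not universal, then condition (vii) of Theorem 1 holds.*

*Proof.* Take the direct product of the groups in (4) over all pairs of schemes in $\Sigma$. It acts faithfully on polynomially many copies of $A$. Given $s=t$, use Theorem 8 to compute a pair of schemes and a vector $\varepsilon$. Let $\Phi(s,t)$ equal $\varphi(\varepsilon)$ in the factor of that pair, and the identity in all other factors.

Let $H_S$ be generated by the images of the positive equations of $S$. If $\Phi(s,t)\in H_S$, project onto the factor of its pair of schemes. As the group is finite, $\varphi(\varepsilon)$ is a product of elements $\varphi(\varepsilon^i)$ that come from positive equations. By Theorem 11, $s=t$ is positive. □

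## D Proofs of the main results

### D.1 Proof of Theorem 1

(i) ⇒ (vii). By Theorem 6(iv), $\mathcal V$ is generated by a finite algebra. It has finite degree, so it is not universal, and Theorem 12 applies.

(vii) ⇒ (iii), (iv), (vi). We may replace $H_S$ by the group generated by the images of the positive equations, since (2) remains true. The map $S\mapsto H_S$ is then injective and preserves inclusion of congruences. Suppose the permutations act on $D$ points. Every chain of subgroups has length at most $\log_2D!$, and every subgroup is generated by at most that many elements. This gives (iii) and (iv).

The group kept by the learner of Section 3.3 stays inside $H_S$, and it at least doubles at each mistake. So there are at most $\log_2D!$ mistakes. Membership in a permutation group given by generators is decidable in polynomial time [16]. This gives (vi).

(iv) ⇒ (v). The congruence of the freest model is contained in the hidden one, so it labels all training examples correctly. Let $K$ be the number of models. By the union bound, with probability at least $1-\delta$, every model consistent with $\lceil\ln(K/\delta)/\eta\rceil$ random examples has error at most $\eta$.

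Each of (iii)–(vi) implies (ii). A shattered set of size $d$ gives a chain of length $d$ and at least $2^d$ models. It forces $\Omega(d)$ examples for PAC learning at small constant error and failure probability [17]. It also lets an adversary force $d$ mistakes.

(ii) ⇒ (i). By Theorem 6(i), an $m$-conjunction of width $w$ gives $\operatorname{cap}(n)\ge\lfloor n/(wm)\rfloor^m$. So $m$ is at most the degree of the bounding polynomial.

Finally, suppose that $\mathcal V$ is generated by a finite algebra and that (vii) fails. By Theorem 12, $\mathcal V$ is universal, with some width bound $w$. Theorem 6(i) with $q=2$ gives $\operatorname{cap}(n)\ge2^{\lfloor n/(2w)\rfloor}$ for $n\ge 2w$. □

### D.2 Proof of Theorem 2

Take $m$ and $\Pi$ from the assumption with $r=d+1$, and let $E$ give an $m$-conjunction. By Theorem 6(i) with $q=2$, there are a finite $B\in\mathcal V$ and tuples $\mathbf b_j^0,\mathbf b_j^1$ in $B$ such that $E(\mathbf b_1^{\varepsilon_1},\dots,\mathbf b_m^{\varepsilon_m})$ holds exactly when $\Pi(\varepsilon)=1$.

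Introduce tuples of constants $\mathbf c_{j,i}$ for $j\le m$ and $i\le N$, so that $n=O(N)$. A seed $\sigma$ defines a model inside $B$ by $\mathbf c_{j,i}\mapsto\mathbf b_j^{\sigma_i}$. In this model, the example $E(\mathbf c_{1,i_1},\dots,\mathbf c_{m,i_m})$ has label $\Pi(\sigma_{i_1},\dots,\sigma_{i_m})$.

Suppose the learner exists. Given $N^{d+1}$ labeled tuples, convert them into examples and run the learner on the first $n^d$. For large $N$ the last example is unused. Accept if the hypothesis predicts its label, and reject if any time bound is exceeded.

With labels from a seed, we accept with probability at least $(19/20)^2>0.9$. With fair bits, we accept with probability at most $1/2$. The advantage exceeds $1/3$, contradicting the assumption. □

### D.3 Proof of Theorem 3

By Theorem 6(iv), Appendix B applies. If every group $T_e(X)$ is trivial, Theorem 8 gives $|F(C)|\le|\Sigma|$, which is case (i).

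Otherwise some $T_e(X)$ contains an element $\gamma$ of prime order $p$. Under some assignment in $A$, it has an orbit of length $p$ through a point $b\in e(A)$. Take copies $X_1,\dots,X_N$ of $X$, treat $z$ as a constant, and let $E_a$ be

$$\gamma(X_1)^{a_1}\cdots\gamma(X_N)^{a_N}(z)=z.$$

In $S_\sigma$, give $z$ the value $b$ and give $o$ its value under the chosen assignment. Give $X_i$ the chosen values of $X$ if $\sigma_i=1$, and the value of $o$ otherwise. The left side is then $\gamma^{\sum_i a_i\sigma_i}(b)$, which gives case (ii). □

### D.4 Proof of Theorem 4

Let $\operatorname{MV}(n)$ be the largest number of linear forms $\ell_i$ and points $a_i\in\mathbb Z_6^n$ such that $\ell_i(a_j)=0$ exactly when $i=j$. We show that

$$\operatorname{MV}(n)\le v(n)\le\operatorname{MV}(n)+n^2+4n. \tag{7}$$

Every term of $A_7$ is a variable, a linear form $\ell$ with values in $\mathbb Z_6$, or $h(\ell)$. A linear form never takes the value $0'$, and $h(\ell)$ never takes the value $0$. Equations $E_i$ are shattered by the models in question exactly when there are points $a_i\in A_7^n$ such that $E_i$ is the only one failing at $a_i$.

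The equation $\ell=h(\ell)$ fails exactly where $\ell=0$. This gives the lower bound in (7).

For the upper bound, first consider the $E_i$ that still fail at $a_i$ when $0'$ is read as $0$. The difference of the two sides of such an equation is a linear form outside the subgroup generated by the other differences. Chains of subgroups of $\mathbb Z_6^n$ have length at most $2n$, so there are at most $2n$ such equations.

In each remaining $E_i$, one side is $0$ at $a_i$ and the other is $0'$. There are three cases.

- Both sides are variables. There are at most $n^2$ such equations.
- Exactly one side is a variable $x$. The other side never takes the value that $x$ has at $a_i$, so $E_i$ fails wherever $x$ has that value. No two such equations share both the variable and the value, so there are at most $2n$.
- The equation is $\ell'_i=h(\ell_i)$, with $\ell_i(a_i)=0$. It fails wherever $\ell_i=0$, so $\ell_i(a_j)\ne0$ for $j\ne i$. There are at most $\operatorname{MV}(n)$ such equations.

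This proves (7). Grolmusz [18] proved that $\operatorname{MV}(n)\ge\exp(\Omega(\log^2n/\log\log n))$. Bhowmick, Dvir and Lovett [19, Theorem 2] proved that $\operatorname{MV}(n)\le\exp(O(n/\log n))$, assuming the polynomial Freiman–Ruzsa conjecture in groups of bounded torsion. That conjecture was proved by Gowers, Green, Manners and Tao [20]. □
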